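\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\begin{frontmatter}

\title{Trading Horizon for Memory in Moving Horizon Estimation: Sharp Worst-Case Bounds for Exponentially Detectable Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the horizon of a moving horizon estimator trades against the size of its prior. We consider unconstrained, exponentially detectable Lipschitz systems with $n$ states and additive nondegenerate Gaussian noise. Around the trajectory of an auxiliary observer, we construct a robustly exponentially stable estimator with horizon $N$ whose prior consists of $r$ weighted points. After a transient, its mean square error exceeds that of the optimal nonlinear filter by at most $C\exp(-cNr^{1/n})$, uniformly in time. If the state has bounded second moments, an excess $\varepsilon$ can therefore be reached with $O((\ln(1/\varepsilon))^{2-1/(n+1)})$ bits of memory in addition to the observer. For an explicit system in each dimension, we prove that no estimator of any structure can do with less, up to a constant factor.
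\end{abstract}

\end{frontmatter}

\section{Introduction}
A moving horizon estimator keeps two records of the past: the last $N$ measurements, and a prior (or arrival cost) that summarizes everything older \citep{Rao2003}. For linear systems with Gaussian noise, a quadratic prior loses nothing. For nonlinear systems, an exact summary of finite dimension generally does not exist \citep{Sawitzki1981,Hazewinkel1983}. Every real-time implementation of moving horizon estimation (MHE) must therefore divide fixed resources between the horizon and the prior, and accept some loss of accuracy.

\cite{Schiller2021} showed that stability places no demand on these resources. They take the prior and a candidate solution from an auxiliary observer and obtain robust stability for every horizon and any number of solver iterations; see also \cite{Schiller2023}. The resources are thus spent only to become more accurate than the observer. This gain is illustrated by simulation, but their theorem does not quantify it.

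Several other works address accuracy. \cite{Schiller2025} bound the regret of MHE relative to an infinite-horizon least-squares solution under a turnpike assumption. \cite{Rawlings2006} and \cite{Lopez2011} propose combining MHE with particle filters, the latter in order to approximate the arrival cost. When the optimal filter forgets its initial condition, it can be approximated uniformly in time by finite windows \citep{Heine2008,Kara2022} or by particles \citep{DelMoral2001}. Finite-dimensional recursions for small-noise expansions are derived in \cite{Kurisaki2026}. To compare memory requirements, let $\varepsilon$ be the admissible excess mean square error and $\Lambda=\ln(1/\varepsilon)$. With exponential forgetting, a window needs of order $\Lambda$ measurements, or $\Lambda^2$ bits. The bounds for particle filters are polynomial in $1/\varepsilon$. We know of no general upper bound below $\Lambda^2$ for nonlinear systems and of no sharp lower bound.

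In this paper, we show that the effects of horizon and prior \emph{multiply}. We consider exponentially detectable Lipschitz systems on $\mathbb{R}^n$ without constraints and with additive nondegenerate Gaussian noise. The system may be unstable and the noise may be large. Our results are as follows.
\begin{itemize}
\item An excess $\varepsilon$ is reached with horizon $N$ and a prior of $r$ weighted points whenever $Nr^{1/n}\geq C\Lambda$. The estimator is robustly stable for arbitrary disturbances. If the model is analytic in a strip with bounded derivatives, its work per sample is polynomial in $\Lambda$ (Theorem~\ref{thm:main}).
\item If the state has bounded second moments, then
\begin{equation}\label{eq:law}
b_N(\varepsilon):=\Lambda\min\big\{\Lambda^{n/(n+1)},(\Lambda/N)^n\big\}
\end{equation}
bits suffice, up to a constant factor, in addition to the observer and a window of length $N$ (Theorem~\ref{thm:bits}). The case $N=0$, in which stored measurements are counted as well, gives $\Lambda^{2-1/(n+1)}$ bits.
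\item For a phase-tracking system in each dimension $n$, every estimator needs of order $b_N(\varepsilon)$ bits, for small $\varepsilon$ and all $N$ up to a constant multiple of $\Lambda$ (Theorem~\ref{thm:lower}).
\end{itemize}
In the worst case, a window and a prior of comparable sizes $N\approx r\approx\Lambda^{n/(n+1)}$ are hence an optimal use of memory, whereas a prior with a fixed number of parameters is not.

The main idea is to compress the prior with hindsight. It only has to be accurate in those directions that survive the $N$ measurements already in the window, and detectability implies that there are very few of them (Lemma~\ref{lem:svd}). We combine this with known tools. Filtering on a grid goes back to \cite{Bucy1971}. Carath\'eodory's theorem was used to reduce the support of measures by \cite{Ghosal2001} and \cite{Litterer2012}, in filtering by \cite{Lee2016}, and with spectral test functions by \cite{Hayakawa2022}. Our forgetting argument is a variant of the coupling of \cite{Kleptsyna2008} and \cite{Douc2009}. Superexponential rates obtained from products of singular values are familiar from determinants of analytic transfer operators \citep[see, e.g.,][]{Pollicott2010}.

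Section~\ref{sec:setup} defines the problem and the estimator. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} treats the example.

\textit{Notation:}
The integers in $[a,b]$ are denoted by $\mathbb{I}_{[a,b]}$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_1$, $|\cdot|_\infty$ for the sum and maximum norms. The singular values of a matrix are $\sigma_1\geq\sigma_2\geq\dots$, continued by zeros. We read $\Lambda/0$ as $\infty$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the system, the auxiliary observer and the probability laws in Assumption~\ref{ass:noise}, and never on time, on the measurements or on design parameters.

\section{PROBLEM SETUP}\label{sec:setup}

\subsection{System description and basic definitions}
Let $x(t)\in\mathbb{R}^n$ and $y(t)\in\mathbb{R}^p$ satisfy
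\begin{equation}\label{eq:sys}
\begin{split}
x(t+1)&=f(x(t))+w(t),\qquad x(0)=x_0,\\
y(t)&=h(x(t))+v(t).
\end{split}
\end{equation}
A \emph{state estimator} is a sequence of Borel maps that assign an estimate of $x(t)$ to an initial guess $z_0$ and the measurements $y(0),\dots,y(t-1)$. We use the notions of detectability and stability of \cite{Schiller2021}.

\begin{definition}[e-IOSS]
System (\ref{eq:sys}) is \emph{incrementally exponentially input/output-to-state stable} if there are $C_d>0$ and $\rho\in(0,1)$ with the following property. For any sequences $\chi,\chi'$ in $\mathbb{R}^n$, with $\omega_i=\chi_{i+1}-f(\chi_i)$ and $\omega'_i=\chi'_{i+1}-f(\chi'_i)$, and all $t\geq0$,
\begin{align}
&|\chi_t-\chi'_t|\leq C_d\rho^t|\chi_0-\chi'_0|\label{eq:ioss}\\
&\quad+C_d\sum_{i=0}^{t-1}\rho^{t-i}\big(|\omega_i-\omega'_i|+|h(\chi_i)-h(\chi'_i)|\big).\notag
\end{align}
\end{definition}

\begin{definition}[RGES]
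An estimator $z$ is \emph{robustly globally exponentially stable} with gain $C_z$ and rate $\rho\in(0,1)$ if, for all $x_0,z_0$, all disturbances and all $t\geq0$,
\begin{align}
|x(t)-z(t)|&\leq C_z\rho^t|x_0-z_0|\label{eq:rges}\\
&\quad+C_z\sum_{i=0}^{t-1}\rho^{t-i}\big(|w(i)|+|v(i)|\big).\notag
\end{align}
\end{definition}

\begin{assumption}\label{ass:sys}
The system is e-IOSS, $h$ is globally Lipschitz with constant $L_h$, and an RGES estimator $z$, called the \emph{auxiliary observer}, is given.
\end{assumption}

We use a common $\rho$ in (\ref{eq:ioss}) and (\ref{eq:rges}). By (\ref{eq:ioss}) with $t=1$, the map $f$ has a Lipschitz constant $L_f\geq1$. The full-order observer of \cite{Schiller2021} is one choice of $z$, but we do not need its special form. For e-IOSS systems, time-discounted MHE with a sufficiently long fixed horizon is another \citep{Knuefer2018}.

\begin{assumption}\label{ass:noise}
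The variables $x_0,w(0),v(0),w(1),\dots$ are independent. The disturbances $w(t)$ and $v(t)$ are centered Gaussian with known, constant, positive definite covariances. The guess $z_0$ is fixed, and $\Ex\exp(c|x_0|^2)<\infty$ for some $c>0$.
\end{assumption}

After linear changes of the state and output coordinates, which only affect constants, both covariances are identity matrices. We use these coordinates until the end of Section~\ref{sec:upper}.

The smallest possible mean square error is attained by the optimal filter $x^*(t):=\Ex[x(t)\mid y(0),\dots,y(t-1)]$. The \emph{excess} of an estimator $\hat x$ at time $t$ is
\[
\Ex|\hat x(t)-x(t)|^2-\Ex|x^*(t)-x(t)|^2=\Ex|\hat x(t)-x^*(t)|^2.
\]
We count memory in bits, because a single real number can encode arbitrarily much information.

\begin{definition}[Memory]\label{def:memory}
For $N\geq0$, let the window $\mathcal{W}(t)$ consist of $y(t-N),\dots,y(t-1)$ and $z(t-N),\dots,z(t)$, with negative times omitted. An \emph{$(N,b)$-estimator} has the form
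\begin{align*}
s(t+1)&=\mathcal{F}_t(s(t),\mathcal{W}(t),y(t),z(t+1)),\\
\hat x(t)&=\mathcal{H}_t(s(t),\mathcal{W}(t)),
\end{align*}
with $s(t)\in\{0,1\}^b$, fixed $s(0)$ and arbitrary Borel maps $\mathcal{F}_t,\mathcal{H}_t$. By $B_N(\varepsilon)$ we denote the least $b$ for which some $(N,b)$-estimator satisfies $\limsup_{t\to\infty}\Ex|\hat x(t)-x^*(t)|^2\leq\varepsilon$.
\end{definition}

\subsection{Cost function and candidate solution}
For a path $\chi=(\chi_a,\dots,\chi_t)$, define the least-squares cost
\begin{align*}
J(\chi)&:=\sum_{i=a}^{t-1}l_i(\chi_i,\chi_{i+1}),\\
l_i(x,x')&:=\tfrac12|x'-f(x)|^2+\tfrac12|y(i)-h(x)|^2 .
\end{align*}
As in \cite{Schiller2021}, the observer trajectory is the \emph{candidate solution}. Its stage costs, its total cost and the squared distance of a path from it are
\begin{gather*}
\tilde l_i:=l_i(z(i),z(i+1)),\qquad \tilde J:=\sum_{i=a}^{t-1}\tilde l_i,\\
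D(\chi):=\sum_{i=a}^t|\chi_i-z(i)|^2 .
\end{gather*}
The fitting error of the observer is $v_z(i):=y(i)-h(z(i))$.

Since the benchmark $x^*$ is a conditional mean, we average over paths with weight $e^{-J}$ instead of minimizing $J$. The paths are restricted to a grid around the candidate. For $\delta\in(0,1]$ and $R\geq1$, let
\[
\Xi:=\{\xi\in\delta\mathbb{Z}^n:|\xi|\leq R\},
\]
and define matrices $K_i$, indexed by $\xi,\xi'\in\Xi$, by
\[
K_i(\xi,\xi'):=\delta^n\exp\big(-l_i(z(i)+\xi,z(i+1)+\xi')\big).
\]
Their row sums are at most $(\delta+\sqrt{2\pi})^n\leq4^n$. The grid has $|\Xi|\leq(3R/\delta)^n$ points.

\subsection{Moving horizon estimator with a reduced prior}
A \emph{prior} is a nonnegative row vector $\mu$ indexed by $\Xi$. In the usual terminology, $-\ln\mu$ is the prior weighting.

\begin{definition}[Reduction]
Given a prior $\mu^-$ and a square matrix $G$ indexed by $\Xi$, an \emph{$r$-reduction} of $\mu^-$ for $G$ is a prior $\mu$ with at most $r$ nonzero entries such that $|\mu|_1=|\mu^-|_1$ and $\mu-\mu^-$ is orthogonal to the first $r-1$ left singular vectors of $G$. For $r\geq|\Xi|$, we take $\mu=\mu^-$.
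\end{definition}

These are $r$ linear equations with the nonnegative solution $\mu^-$. As long as a solution has more than $r$ nonzero entries, we can move along a null vector supported on them until one entry vanishes. Hence a reduction exists, and we fix a Borel rule for choosing it. It satisfies
\begin{equation}\label{eq:red}
|(\mu-\mu^-)G|\leq2\sigma_r(G)\,|\mu^-|_1 .
\end{equation}

\begin{definition}[Estimator]\label{def:est}
Fix integers $N,r,T\geq1$ and $\lambda\in(\rho,1)$. At each time $a\in\{0,T,2T,\dots\}$, start a \emph{run} whose prior $\mu_a$ is the unit mass at $\xi=0$. At time $t\in\mathbb{I}_{[a+1,a+2T-1]}$, the run performs three steps.
\begin{enumerate}
\item Set $i=\max\{a,t-N\}$ and $G_t=K_i\cdots K_{t-1}$.
\item If $i>a$, let $\mu_i$ be an $r$-reduction of $\mu_{i-1}K_{i-1}$ for $G_t$, and discard $\mu_{i-1}$.
\item Set $p_t=\mu_iG_t$.
\end{enumerate}
For $t<T$, put $\hat x(t)=z(t)$. For $t\geq T$, take the run with $T\leq t-a<2T$ and put
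\begin{align}
\hat\xi(t)&=\sum_{\xi\in\Xi}\xi\,p_t(\xi)\big/|p_t|_1,\notag\\
\hat x(t)&=z(t)+\min\Big\{1,\lambda^{-T}\sqrt{2V(t)/T}\Big\}\,\hat\xi(t),\label{eq:est}
\end{align}
where $V(0)=0$ and $V(t+1)=\lambda^2V(t)+|v_z(t)|^2$.
\end{definition}

At most two runs are active at a time. Between samples, the estimator stores the window, the scalar $V$ and two priors with at most $r$ points each. If $N\geq2T$, no reduction takes place and the prior is the single point $z(a)$, in analogy with \cite{Schiller2021}. The factor in (\ref{eq:est}) secures RGES and equals one with high probability.

\section{ROBUST STABILITY AND NEAR-OPTIMALITY}\label{sec:upper}
Assumption~\ref{ass:sys} is in force throughout this section. The first three lemmas hold for every measurement sequence.

\begin{lemma}\label{lem:cand}
Every path on $\mathbb{I}_{[a,t]}$ satisfies, for $j\in\mathbb{I}_{[a,t]}$,
\begin{align}
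|\chi_j-z(j)|^2&\leq C\rho^{j-a}|\chi_a-z(a)|^2\label{eq:point}\\
&\quad+C\sum_{i=a}^{j-1}\rho^{j-1-i}\big(l_i(\chi_i,\chi_{i+1})+\tilde l_i\big),\notag
\end{align}
as well as
\begin{equation}\label{eq:JD}
J\leq C(D+\tilde J),\qquad \tilde J\leq C(D+J).
\end{equation}
If $\chi_a=z(a)$, then also
\begin{equation}\label{eq:DJ}
D\leq C(J+\tilde J).
\end{equation}
\end{lemma}

\begin{pf}
Apply (\ref{eq:ioss}), shifted to the initial time $a$, to $\chi$ and $z$. The disturbance and output differences at time $i$ are at most $C(l_i+\tilde l_i)^{1/2}$. The Cauchy--Schwarz inequality gives (\ref{eq:point}), and summation over $j$ gives (\ref{eq:DJ}). The bounds (\ref{eq:JD}) follow from the Lipschitz continuity of $f$ and $h$. \done
\end{pf}

The next lemma is the source of the product $Nr^{1/n}$.

\begin{lemma}\label{lem:svd}
Let $G=K_i\cdots K_{i+N-1}$ with $a\leq i$ and $i+N\leq t$. Then, for all $r\geq1$,
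\[
\sigma_r(G)\leq\exp\big(R^2+C(N+\tilde J)-cNr^{1/n}\big).
\]
\end{lemma}

\begin{pf}
\emph{Step 1: scaling.} Define a time-discounted arrival cost on $\Xi$ by $U_i(\xi)=|\xi|^2$ and
\[
U_{j+1}(\xi')=\min_{\xi\in\Xi}\big\{\rho U_j(\xi)+\tfrac12l_j\big\},
\]
where $l_j$ stands for $l_j(z(j)+\xi,z(j+1)+\xi')$. Applying (\ref{eq:point}) with initial time $i$ to a minimizing path yields
\begin{equation}\label{eq:U}
U_j(\xi)\geq c|\xi|^2-d_j,\qquad d_j:=\sum_{k=i}^{j-1}\rho^{j-1-k}\tilde l_k .
\end{equation}
Put $S_j(\xi,\xi'):=e^{-U_j(\xi)}K_j(\xi,\xi')e^{U_{j+1}(\xi')}$. The inner scalings cancel in the product of these matrices. Since $U_i\leq R^2$ and $U_{i+N}\geq0$,
\begin{equation}\label{eq:GS}
\sigma_r(G)\leq e^{R^2}\sigma_r(S_i\cdots S_{i+N-1}).
\end{equation}
With $\beta=(1-\rho)/(1+\rho)$, the recursion for $U$ implies $(1+\beta)U_{j+1}(\xi')\leq(1-\beta)U_j(\xi)+l_j$. Thus $S_j(\xi,\xi')\leq\delta^ne^{-\beta(U_j(\xi)+U_{j+1}(\xi'))}$, and (\ref{eq:U}) gives
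\begin{equation}\label{eq:S}
0<S_j(\xi,\xi')\leq\delta^ne^{d_j+d_{j+1}}e^{-c(|\xi|^2+|\xi'|^2)}.
\end{equation}

\emph{Step 2: one factor.} Expanding the first square in $l_j$ shows that
\begin{gather*}
S_j(\xi,\xi')=\alpha(\xi)\alpha'(\xi')e^{s},\\
s=\langle f(z(j)+\xi)-f(z(j)),\xi'\rangle,
\end{gather*}
with positive functions $\alpha,\alpha'$. For an integer $m\geq1$, define $S_j^m$ as follows. If both $|\xi|^2$ and $|\xi'|^2$ are at most $m/(8L_f)$, replace $e^s$ by its Taylor polynomial of degree $m-1$. Set all other entries to zero. The Taylor polynomial has degree less than $m$ in $\xi'$, so $S_j^m$ has rank at most $m^n$.

In the first region, $|s|\leq m/8$, and the relative error of each entry is at most
\[
e^{|s|}|s|^m/m!\leq(e^{9/8}/8)^m\leq2^{-m}.
\]
Elsewhere, $|\xi|^2+|\xi'|^2\geq m/(8L_f)$. In both cases, (\ref{eq:S}) gives, with a smaller $c$,
\[
|(S_j-S_j^m)(\xi,\xi')|\leq\delta^ne^{d_j+d_{j+1}-cm}e^{-c(|\xi|^2+|\xi'|^2)}.
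\]
This also holds for $m=0$ with $S_j^0=0$. Since $\delta^n\sum_\xi e^{-2c|\xi|^2}\leq C$, the Frobenius norm of $S_j-S_j^m$ is at most $Ce^{d_j+d_{j+1}-cm}$. For $k\geq1$, take $m=\lceil k^{1/n}\rceil-1$, so that $m^n<k$. We obtain
\begin{equation}\label{eq:one}
\sigma_k(S_j)\leq C\exp\big(d_j+d_{j+1}-ck^{1/n}\big).
\end{equation}

\emph{Step 3: the product.} For square matrices $P,P'$, the inequality of \cite{Horn1950} states that $\prod_{k\leq r}\sigma_k(PP')\leq\prod_{k\leq r}\sigma_k(P)\sigma_k(P')$. Hence
\[
\sigma_r(S_i\cdots S_{i+N-1})^r\leq\prod_{j=i}^{i+N-1}\prod_{k=1}^r\sigma_k(S_j).
\]
Insert (\ref{eq:one}) and use $\sum_{k\leq r}k^{1/n}\geq r^{1+1/n}/2$ and $\sum_j(d_j+d_{j+1})\leq2\tilde J/(1-\rho)$. Taking the $r$-th root and applying (\ref{eq:GS}) proves the claim. \done
\end{pf}

From now on, $t\geq T$, and $a$ is the starting time of the run used in (\ref{eq:est}). Let $\varphi$ be the constant $1$ or one of the coordinate functions $\xi_1,\dots,\xi_n$. Write $p_t\varphi:=\sum_\xi p_t(\xi)\varphi(\xi)$ and, with $\chi_a=z(a)$,
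\[
I(\varphi):=\int\varphi(\chi_t-z(t))\,e^{-J(\chi)}\,d\chi_{a+1}\cdots d\chi_t .
\]
We call the model \emph{analytic} if, for some $\tau>0$, the maps $f$ and $h$ extend holomorphically to $\{x\in\mathbb{C}^n:|\mathrm{Im}\,x|<\tau\}$ with bounded first derivatives.

\begin{lemma}\label{lem:num}
We have
\begin{align}
|p_t\varphi-I(\varphi)|&\leq e^{C(T+\tilde J)}\Big(\epsilon_\delta+e^{-cR^2}\label{eq:num}\\
&\qquad+R\,|\Xi|^{1/2}e^{R^2-cNr^{1/n}}\Big)\notag
\end{align}
with $\epsilon_\delta=\delta$. For an analytic model, this also holds with $\epsilon_\delta=e^{-c/\delta}$.
\end{lemma}

\begin{pf}
Call a product measure on the $n(t-a)$ scalar variables \emph{mixed} if each factor is either Lebesgue measure or $\delta$ times counting measure on a translate of $\delta\mathbb{Z}$. Dropping the output terms and integrating $\chi_t,\chi_{t-1},\dots$ in this order gives
\begin{equation}\label{eq:mixed}
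\int e^{-J/4}\leq(\delta+\sqrt{8\pi})^{n(t-a)}\leq e^{CT}
\end{equation}
for every mixed measure.

\emph{Discretization.} Let $g$ be the integrand of $I(\varphi)$, regarded as a function of one scalar variable. By (\ref{eq:DJ}), $|\varphi(\chi_t-z(t))|\leq C(1+J+\tilde J)^{1/2}$. The derivative of $J$ in this variable is at most $C\sqrt J$ in modulus almost everywhere. Therefore
\begin{equation}\label{eq:g}
|g|+|g'|\leq C(1+\tilde J)e^{-J/2}.
\end{equation}
The integral of $g$ differs from its Riemann sum with step $\delta$ by at most $\delta\int|g'|$. Replace the integrals by sums one variable at a time and use (\ref{eq:mixed}). This shows that $I(\varphi)$ is within $e^{C(T+\tilde J)}\delta$ of the corresponding sum over all paths with $\chi_i\in z(i)+\delta\mathbb{Z}^n$.

For an analytic model, we use \cite[Thm.~5.1]{Trefethen2014}: if $g$ is holomorphic for $|\mathrm{Im}\,\zeta|<\tau$, tends to zero uniformly in this strip, and has $L^1$ norm at most $C_g$ on each horizontal line, then the error of the Riemann sum is at most $2C_g/(e^{2\pi\tau/\delta}-1)$. Extend $J$ holomorphically as a sum of squares. An imaginary shift of one variable changes at most three residual vectors, each by at most $C$. The real part of the shifted cost is therefore at least $3J/4-C$, where $J$ is the cost at the real point. Hence $|g|$ is bounded throughout the strip by the right-hand side of (\ref{eq:g}), and the same argument gives $\epsilon_\delta=e^{-c/\delta}$.

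\emph{Truncation.} If $|\chi_i-z(i)|>R$ for some $i$, then $J\geq cR^2-\tilde J$ by (\ref{eq:DJ}). By (\ref{eq:mixed}) and (\ref{eq:g}), such paths contribute at most $e^{C(T+\tilde J)-cR^2}$. The sum over the remaining paths is $\mu_aK_a\cdots K_{t-1}\varphi$.

\emph{Reduction.} Put $p_a=\mu_a$. At times $j$ without a reduction, $p_j=p_{j-1}K_{j-1}$. At the other times, $N<2T$ and
\[
p_j=p_{j-1}K_{j-1}+(\mu_i-\mu_{i-1}K_{i-1})G_j,\quad i=j-N.
\]
Reductions preserve mass, and the row sums of each $K_i$ are at most $4^n$. Thus (\ref{eq:red}) and Lemma~\ref{lem:svd} yield
\[
|p_t-\mu_aK_a\cdots K_{t-1}|_1\leq|\Xi|^{1/2}e^{R^2+C(T+\tilde J)-cNr^{1/n}}.
\]
Since $|\varphi|\leq R$ on $\Xi$, the three errors add up to (\ref{eq:num}). \done
\end{pf}

It remains to compare $\bar\xi:=(I(\xi_1),\dots,I(\xi_n))/I(1)$ with the optimal filter.

\begin{lemma}\label{lem:forget}
Under Assumption~\ref{ass:noise}, there is a constant $C_1$ such that the event
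\[
\mathcal{G}:=\Big\{\tilde J\leq C_1T,\ \sum_{i=t-T}^{t-1}|v_z(i)|^2\geq T/2\Big\}
\]
has probability at least $1-2e^{-cT}$. On $\mathcal{G}$, we have $I(1)\geq e^{-CT}$. Moreover,
\begin{equation}\label{eq:forget}
\Ex\big[1_{\mathcal{G}}\,|x^*(t)-z(t)-\bar\xi|^2\big]\leq Ce^{-cT}.
\end{equation}
\end{lemma}

\begin{pf}
\emph{Step 1: the event.} Let $D(x)$ be the value of $D$ on the true path. By (\ref{eq:rges}) and (\ref{eq:JD}), $D(x)+\tilde J$ is at most
\[
C|x_0-z_0|^2+C\sum_{i=0}^{t-1}\rho^{\max\{a-i,0\}}\big(|w(i)|^2+|v(i)|^2\big).
\]
The weights in this sum are at most one and add up to at most $CT$. Hence
\begin{equation}\label{eq:mom}
\Ex\,e^{c(D(x)+\tilde J)}\leq e^{CT},
\end{equation}
and $\tilde J>C_1T$ has probability at most $e^{-T}$ for large $C_1$. For every fixed vector $u$, we have $\Ex\,e^{-|u+v(i)|^2/2}\leq2^{-1/2}$. By successive conditioning and Markov's inequality, the second condition in $\mathcal{G}$ fails with probability at most $e^{T/4}2^{-T/2}\leq e^{-cT}$.

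To bound $I(1)$, restrict each $\chi_i$ to the unit cube centered at $z(i)$. Then $D\leq CT$, and (\ref{eq:JD}) gives $I(1)\geq e^{-CT}$ on $\mathcal{G}$.

\emph{Step 2: two random paths.} Fix $y(0),\dots,y(t-1)$, and let $\pi$ be the conditional law of $x(a)$ given the measurements before time $a$. Let $\chi,\chi'$ be independent random paths with laws proportional to $e^{-J}$ times Lebesgue measure after time $a$, with initial measures $\pi$ and the unit mass at $z(a)$, respectively. Denote their expectation by $\Ex'$. By Bayes' rule, $\chi$ has the conditional law of the true path, so
\[
x^*(t)-z(t)-\bar\xi=\Ex'[\chi_t-\chi_t'].
\]
On $\mathcal{G}$, the bounds (\ref{eq:DJ}), (\ref{eq:mixed}) and $I(1)\geq e^{-CT}$ give $\Ex'e^{cD(\chi')}\leq e^{CT}$. Together with (\ref{eq:mom}), the variable $X:=D(\chi)+D(\chi')$ satisfies
\begin{equation}\label{eq:X}
\Ex\big[1_{\mathcal{G}}\,\Ex'e^{cX}\big]\leq e^{CT}.
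\end{equation}

\emph{Step 3: cancellation.} The pair of paths moves from $(x,x')$ to $(u,u')$ with weight $P_i=e^{-l_i(x,u)-l_i(x',u')}$. Exchanging $u$ and $u'$ multiplies this weight by $e^{-s}$, where $s=\langle f(x)-f(x'),u-u'\rangle$. Thus $\min\{1,e^{-s}\}P_i$ is symmetric in $(u,u')$ and integrates antisymmetric functions to zero. The kernel $P_i$ maps antisymmetric functions to antisymmetric functions. Starting from the function $u-u'$ and going backward in time, we may therefore subtract the symmetric part at every step. This gives
\[
\Ex'[\chi_t-\chi'_t]=\Ex'\Big[(\chi_t-\chi'_t)\prod_{i=a}^{t-1}(1-e^{-s_i})\Big],
\]
where $s_i=\max\{0,\langle f(\chi_i)-f(\chi'_i),\chi_{i+1}-\chi'_{i+1}\rangle\}$.

We have $\sum_is_i\leq2L_fX$ and $|\chi_t-\chi'_t|^2\leq2X$. Since $\ln(1-e^{-s})$ is concave and $t-a\geq T$, the product is at most $(1-e^{-2L_fC_2})^T$ whenever $X\leq C_2T$. Consequently,
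\begin{align*}
|\Ex'[\chi_t-\chi'_t]|^2&\leq2C_2T(1-e^{-2L_fC_2})^T\\
&\quad+2\Ex'\big[X1_{\{X>C_2T\}}\big].
\end{align*}
For a large constant $C_2$, (\ref{eq:X}) bounds the expectation of the last term over $\mathcal{G}$ by $Ce^{-T}$. This proves (\ref{eq:forget}). \done
\end{pf}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:sys} and~\ref{ass:noise} hold. There are constants $\gamma,\gamma'\geq1$ such that, whenever
\[
Nr^{1/n}\geq\gamma'T,\qquad R^2=\gamma T,\qquad\delta=e^{-\gamma T},
\]
the estimator of Definition~\ref{def:est} has the following properties.
\begin{enumerate}
\item[(i)] For all $t\geq T$, $\ \Ex|\hat x(t)-x^*(t)|^2\leq Ce^{-cT}$.
\item[(ii)] It is RGES with rate $\lambda$ and gain $C\lambda^{-T}/(\lambda-\rho)$.
\item[(iii)] If the model is analytic, (i) and (ii) also hold with $\delta=1/(\gamma T)$. Then $|\Xi|\leq CT^{3n/2}$. Each sample takes one observer update, at most two singular value decompositions of size $|\Xi|$, and a number of arithmetic operations and evaluations of $f$, $h$ and elementary functions that is polynomial in $T$.
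\end{enumerate}
\end{theorem}

\begin{pf}
(i) On $\mathcal{G}$, we have $\tilde J\leq C_1T$ and $I(1)\geq e^{-CT}$. Choose $\gamma$ so large that the first two terms of (\ref{eq:num}) together contribute at most $e^{-T}I(1)/2$ on $\mathcal{G}$. With $\gamma$ fixed, $R|\Xi|^{1/2}e^{R^2}\leq e^{CT}$, so the third term obeys the same bound for large $\gamma'$. Hence
\begin{equation}\label{eq:rel}
|p_t\varphi-I(\varphi)|\leq e^{-T}I(1)\quad\text{on }\mathcal{G}.
\end{equation}
For each coordinate $k$,
\[
I(1)(\hat\xi_k-\bar\xi_k)=\big(p_t\xi_k-I(\xi_k)\big)-\hat\xi_k\big(p_t1-I(1)\big).
\]
Since always $|\hat\xi|\leq R$, we obtain $|\hat\xi-\bar\xi|\leq(\sqrt n+R)e^{-T}$ on $\mathcal{G}$. On this event $\lambda^{-2T}V(t)\geq T/2$, so that $\hat x(t)=z(t)+\hat\xi(t)$. By (\ref{eq:forget}), $\mathcal{G}$ contributes at most $Ce^{-cT}$ to the excess.

Outside $\mathcal{G}$, we use $|\hat x(t)-x^*(t)|\leq R+|x^*(t)-z(t)|$. Jensen's inequality and (\ref{eq:rges}) give
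\[
\Ex|x^*(t)-z(t)|^4\leq\Ex|x(t)-z(t)|^4\leq C.
\]
By the Cauchy--Schwarz inequality, the complement of $\mathcal{G}$ also contributes at most $Ce^{-cT}$.

(ii) For arbitrary disturbances, (\ref{eq:est}) and $|\hat\xi|\leq R$ imply
\[
|\hat x(t)-z(t)|\leq\sqrt{2\gamma}\,\lambda^{-T}\sum_{i=0}^{t-1}\lambda^{t-1-i}|v_z(i)|.
\]
Insert $|v_z(i)|\leq L_h|x(i)-z(i)|+|v(i)|$ and (\ref{eq:rges}), and use $\sum_{i=0}^{j-1}\lambda^{j-1-i}\rho^i\leq\lambda^j/(\lambda-\rho)$. Adding (\ref{eq:rges}) gives the claim.

(iii) Now $\epsilon_\delta=e^{-c\gamma T}$, so the proofs of (i) and (ii) are unchanged. At each sample, a run forms and multiplies at most $2T$ matrices of size $|\Xi|$. A reduction takes one singular value decomposition and at most $|\Xi|$ null vector computations. \done
\end{pf}

\begin{remark}
For given $N$ and $r$ with $Nr^{1/n}\geq\gamma'$, the choice $T=\lfloor Nr^{1/n}/\gamma'\rfloor$ gives the excess $C\exp(-cNr^{1/n})$. For $T\geq2/(1-\rho)$ and $\lambda=1-1/T$, the gain in (ii) is bounded independently of $N$, $r$ and $T$, at the price of a slower rate. Part (ii) uses only $|\hat\xi|\leq R$. As in \cite{Schiller2021}, stability thus survives an inexact or interrupted computation.
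\end{remark}

We now count bits. Recall $\Lambda=\ln(1/\varepsilon)$ and (\ref{eq:law}).

\begin{theorem}\label{thm:bits}
Let Assumptions~\ref{ass:sys} and~\ref{ass:noise} hold, and let $\sup_t\Ex|x(t)|^2<\infty$. Then
\[
B_N(\varepsilon)\leq Cb_N(\varepsilon)
\]
for all $N\geq0$ and $\varepsilon\in(0,1/e]$. For $N\geq\Lambda^{n/(n+1)}$, the moment condition is not needed.
\end{theorem}

\begin{pf}
We use the estimate $z(t)+\hat\xi(t)$ without the factor in (\ref{eq:est}), which leaves the proof of Theorem~\ref{thm:main}(i) valid. We first show that this proof tolerates rounding.

Let $\eta=e^{-\gamma''T}$. After each reduction, round the weights down to multiples of $\eta$, and put $\hat\xi=0$ if $p_t=0$. Allow also the matrices $K_i$ to be computed from values of $y$ and $z$ that are accurate only up to $\eta$. Since $e^{-l_i}$ is globally Lipschitz in these values, each matrix entry changes by at most $C\eta$. Recall that $|\Xi|\leq e^{CT}$. For large $\gamma''$, the row sums remain below $5^n$, and products of at most $2T$ matrices change by at most $e^{CT}\eta$ in norm. The same then holds for their singular values. Rounding the weights changes a prior by at most $|\Xi|\eta$ in $|\cdot|_1$. Altogether, (\ref{eq:num}) acquires an additional term $e^{CT}\eta$, where $C$ does not depend on $\gamma''$. For large $\gamma''$, (\ref{eq:rel}) holds with an extra factor $2$, and the excess remains at most $Ce^{-cT}$. Choose an integer $T\leq C\Lambda$ such that this is at most $\varepsilon$.

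All weights are at most $5^{2nT}$. A grid point and its weight therefore take at most $CT$ bits, and the two priors take at most $CrT$ bits. If $N\geq2T$, no prior has to be stored and $B_N(\varepsilon)=0$. If $\Lambda^{n/(n+1)}\leq N<2T$, take $r=\lceil(\gamma'T/N)^n\rceil$. This gives $B_N(\varepsilon)\leq C\Lambda(\Lambda/N)^n$.

If $N<\Lambda^{n/(n+1)}$, run the estimator with horizon $N'=r=\lceil(\gamma'T)^{n/(n+1)}\rceil$, and keep its window in $s(t)$ as well. Store $y(i)$ and $z(i)$ with accuracy $\eta$, saturated at norm $e^T$. Their second moments are bounded, so saturation occurs during a given run with probability at most $CTe^{-2T}$. We remove this event from $\mathcal{G}$, which only changes constants. The total memory is at most $C(N'+r)T\leq C\Lambda^{1+n/(n+1)}$ bits. \done
\end{pf}

\section{EXAMPLE WITH A MATCHING LOWER BOUND}\label{sec:lower}
Let $q_1,\dots,q_n$ be the first $n$ primes and let $A=\mathrm{diag}(1/q_1,\dots,1/q_n)$. We consider the phase-tracking problem
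\begin{equation}\label{eq:ex}
\begin{split}
x(t+1)&=Ax(t)+w(t),\\
y(t)&=(\cos\theta(t),\sin\theta(t))^\top+v(t),
\end{split}
\end{equation}
where $\theta(t)=n^{-1/2}\mathbf{1}^\top x(t)$ and $\mathbf{1}=(1,\dots,1)^\top$. Let $x_0\sim\mathcal{N}(0,I_n)$, $w(t)\sim\mathcal{N}(0,I_n-A^2)$ and $v(t)\sim\mathcal{N}(0,I_2)$. The state is stationary and the model is analytic. Assumptions~\ref{ass:sys} and~\ref{ass:noise} hold with the observer $z(t+1)=Az(t)$. We take $z_0=0$, so the observer carries no information. In this section, constants depend only on $n$.

We will show that $2k$ old measurements influence future optimal estimates in at least $k$ independent directions. An accurate estimator has to remember each of them to high precision.

Fix integers $N\geq0$ and $k\geq1$. For a constant $\gamma_0\geq1$ chosen below and a sufficiently large time $t$, put
\[
M=\lceil\gamma_0(N+k)k^{1/n}\rceil,\qquad a=t-N-2k-M.
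\]
Fix the measurements before time $a$, and suppose that the resulting conditional law $\pi$ of $x(a)$ satisfies
\begin{equation}\label{eq:pi}
\int|x|^2\,d\pi\leq3n.
\end{equation}
Collect $y(a),\dots,y(t+2k-1)$ in a vector $Y\in\mathbb{R}^d$, where $d=2(M+N+4k)\leq10M$. Among its entries are
\[
u_j:=y_1(t-N-j),\qquad j\in\mathbb{I}_{[1,2k]},
\]
which have left the window by time $t$. For $i\in\mathbb{I}_{[1,2k]}$ and $\tau=t+i-1$, define
\begin{equation}\label{eq:Psi}
\Psi_i(Y):=n^{-1/2}\mathbf{1}^\top\big(A^{-1}x^*(\tau+1)-x^*(\tau)\big).
\end{equation}
Let $\Ex_\pi$ refer to the state process started with law $\pi$ at time $a$. Since $|h|\equiv1$, Bayes' rule gives
\begin{gather}
\Psi_i=\frac{\Ex_\pi[\theta(\tau)W_\tau]}{Z_\tau}-\frac{\Ex_\pi[\theta(\tau)W_{\tau-1}]}{Z_{\tau-1}},\label{eq:bayes}\\
W_\tau:=\exp\sum_{j=a}^\tau y(j)^\top h(x(j)),\qquad Z_\tau:=\Ex_\pi W_\tau.\notag
\end{gather}
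Let $Y^0$ be the vector with $y(j)=0$ for $j<t$ and $y(j)=(0,1)^\top$ for $j\geq t$.

\begin{lemma}\label{lem:hankel}
If $\gamma_0$ is large enough, the $2k\times2k$ Jacobian satisfies $\partial_u\Psi(\zeta Y^0)=\zeta H+O(\zeta^2)$ as $\zeta\to0$, where $\sigma_{2k}(H)\geq e^{-M}$.
\end{lemma}

\begin{pf}
By (\ref{eq:bayes}), $\Psi_i$ vanishes whenever $y(\tau)=0$. The expansion therefore holds with $H_{ij}=\partial^2\Psi_i/\partial y_2(\tau)\partial u_j$ at $Y=0$. This derivative is the joint third cumulant, under $\Ex_\pi$, of
\[
\theta(\tau),\qquad\sin\theta(\tau),\qquad\cos\theta(t-N-j).
\]
Let $H^0$ be the corresponding matrix for $\pi=\mathcal{N}(0,I_n)$. For jointly Gaussian standard variables $\theta,\theta'$ with correlation $\kappa$, we have $\Ex[\cos\theta\cos\theta']=e^{-1}\cosh\kappa$ and $\Ex[\sin\theta\sin\theta']=e^{-1}\sinh\kappa$. By Gaussian integration by parts, the cumulant equals
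\begin{align*}
\mathrm{Cov}(\theta\sin\theta,\cos\theta')&=e^{-1}(\cosh\kappa-\kappa\sinh\kappa-1)\\
&=-e^{-1}\sum_{\nu=2,4,\dots}\frac{\nu-1}{\nu!}\kappa^\nu .
\end{align*}
For the entry $H^0_{ij}$, the correlation is $\kappa=n^{-1}\sum_{l=1}^n q_l^{-(N+i+j-1)}$. Expand $\kappa^\nu$ by the multinomial theorem. For $g\in\mathbb{R}^{2k}$ and $P(\beta)=\sum_jg_j\beta^{j-1}$, we find
\begin{equation}\label{eq:quad}
-g^\top H^0g=\sum_\alpha c_\alpha\beta_\alpha^{N+1}P(\beta_\alpha)^2 .
\end{equation}
Here $\alpha$ runs over the multi-indices with $|\alpha|_1\in\{2,4,\dots\}$, and
\[
\beta_\alpha=\prod_{l=1}^n q_l^{-\alpha_l},\qquad c_\alpha=\frac{|\alpha|_1-1}{e\,n^{|\alpha|_1}\alpha!}>0 .
\]
Let $m=\lceil(2k)^{1/n}\rceil$ and select $2k$ distinct indices in $\{2,4,\dots,2m\}^n$. By unique factorization, their nodes $\beta_\alpha$ are reciprocals of distinct integers not exceeding $e^{Cm}$. The nodes and their mutual distances are thus at least $e^{-Cm}$, with a larger $C$. Also $c_\alpha\geq e^{-Cm^2}$, and $m\leq2k$. Lagrange interpolation at these nodes gives $|g|\leq e^{Ckm}\max_\alpha|P(\beta_\alpha)|$. Hence (\ref{eq:quad}) implies
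\[
\sigma_{2k}(H^0)\geq e^{-C(N+k)m}.
\]
Finally, drive the processes started from $\pi$ and from $\mathcal{N}(0,I_n)$ by the same disturbances. By (\ref{eq:pi}) and $|A|=1/2$, their $L^2$ distance is at most $C2^{-M}$ from time $a+M$ on. The entries of $H$ and $H^0$ therefore differ by at most $C2^{-M}$, and $|H-H^0|\leq Ck2^{-M}$. None of these constants depends on $\gamma_0$, so the claim follows for large $\gamma_0$. \done
\end{pf}

We fix such a $\gamma_0$. To pass from a single point to a large set of measurements, we use the minimum modulus theorem \citep[Ch.~I, Thm.~11]{Levin1980}. It states that if $\phi$ is holomorphic for $|\zeta|\leq2e$, $\phi(0)=1$ and $0<\eta\leq3e/2$, then
\[
\ln|\phi(\zeta)|\geq-\Big(2+\ln\frac{3e}{2\eta}\Big)\ln\max_{|\zeta'|=2e}|\phi(\zeta')|
\]
for $|\zeta|\leq1$, outside a union of discs whose radii add up to at most $4\eta$. With $\eta=1/32$, we obtain the following consequence.
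\begin{itemize}
\item[(M)] If $\phi$ is entire, $|\phi(0)|\geq e^{-\kappa}$, and $|\phi|\leq e^{\kappa}$ for $|\zeta|=6$, then $|\phi|\geq e^{-15\kappa}$ on a subset of $[1/2,1]$ of length at least $1/4$.
\end{itemize}

\begin{lemma}\label{lem:volume}
There is $\Theta\in[1,e^{CM}]$ such that $\partial_u\Psi$ is $\Theta$-Lipschitz in $u$ on $[-2,2]^d$, and the set
\[
\Omega:=\{Y\in[-2,2]^d:\sigma_k(\partial_u\Psi(Y))\geq1/\Theta\}
\]
has volume at least one.
\end{lemma}

\begin{pf}
The numerators and denominators in (\ref{eq:bayes}) are entire functions of $Y$. By (\ref{eq:pi}), they and all their partial derivatives are bounded in modulus by $Ce^{|Y|_1}$. For real $Y$, we also have $Z_\tau\geq e^{-|Y|_1}$. Hence the first and second derivatives of $\Psi$ have norm at most $e^{CM}$ on $[-2,2]^d$.

Multiplying row $i$ of $\partial_u\Psi$ by $(Z_\tau Z_{\tau-1})^2$ clears its denominators. Thus
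\[
F(Y):=\det(\partial_u\Psi(Y))\prod_{\tau=t}^{t+2k-1}(Z_\tau Z_{\tau-1})^2
\]
is entire, and $|F(Y)|\leq e^{CkM}$ for complex $Y$ with $|Y|_\infty\leq7$. Since $Z_\tau=1$ at $Y=0$, Lemma~\ref{lem:hankel} shows that $\zeta^{-2k}F(\zeta Y^0)$ is entire and has modulus $|\det H|\geq e^{-2kM}$ at $\zeta=0$. By (M), there is a real point $Y^1$ with $|Y^1|_\infty\leq1$ and $|F(Y^1)|\geq e^{-CkM}$.

Apply (M) again, to $\zeta\mapsto F(Y^1+\zeta Y')$ for each real $Y'$ with $|Y'|_\infty=1$. The boundary of $[-1,1]^d$ has area $d2^d$. Integrating along these rays, we see that $|F|\geq e^{-CkM}$ on a subset of $[-2,2]^d$ of volume at least $d2^d\cdot2^{-(d-1)}/4\geq1$. On this subset,
\[
e^{-CkM}\leq|\det\partial_u\Psi|\leq\sigma_1(\partial_u\Psi)^{k-1}\sigma_k(\partial_u\Psi)^{k+1}.
\]
Since $\sigma_1(\partial_u\Psi)\leq e^{CM}$, it follows that $\sigma_k(\partial_u\Psi)\geq e^{-CM}$ there. \done
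\end{pf}

\begin{theorem}\label{thm:lower}
For system (\ref{eq:ex}) with $z\equiv0$, there are $c_0,\varepsilon_0>0$ such that
\[
c\,b_N(\varepsilon)\leq B_N(\varepsilon)\leq C\,b_N(\varepsilon)
\]
for all $\varepsilon\in(0,\varepsilon_0]$ and $0\leq N\leq c_0\Lambda$. In particular, $B_0(\varepsilon)$ is of exact order $(\ln(1/\varepsilon))^{2-1/(n+1)}$.
\end{theorem}

\begin{pf}
The upper bound is Theorem~\ref{thm:bits}. For the lower bound, take an $(N,b)$-estimator with asymptotic excess at most $\varepsilon$. We claim that there is a constant $C_3$ such that
\begin{equation}\label{eq:claim}
b\geq k\Lambda/8\quad\text{for every $k\geq1$ with }\Lambda\geq C_3M.
\end{equation}

Choose $t$ so large that $a\geq0$ and the excess is at most $2\varepsilon$ from time $t$ on. Define $\hat\Psi$ by (\ref{eq:Psi}) with $\hat x$ in place of $x^*$. Then $\Ex|\hat\Psi-\Psi|^2\leq Ck\varepsilon$. Moreover, $\Ex\int|x|^2d\pi=n$. By Markov's inequality, we can fix the measurements before time $a$ so that (\ref{eq:pi}) holds and the conditional expectation of $|\hat\Psi-\Psi|^2$ is at most $3Ck\varepsilon$.

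The conditional law of $Y$ is a mixture of Gaussians with identity covariance and means in $[-1,1]^d$. Its density on $[-2,2]^d$ is thus at least $e^{-CM}$. The part of this cube where $|\hat\Psi-\Psi|>\varepsilon^{1/4}$ therefore has volume at most $e^{CM}\varepsilon^{1/2}$, which is at most $1/2$ for large $C_3$. By Lemma~\ref{lem:volume}, the set
\[
\Omega':=\{Y\in\Omega:|\hat\Psi-\Psi|\leq\varepsilon^{1/4}\}
\]
has volume at least $1/2$.

Fix all entries of $Y$ except $u$ so that the corresponding section of $\Omega'$ has volume at least $4^{-d}/2$. By Definition~\ref{def:memory}, the estimates from time $t$ on depend on $u$ only through $s(t)$. Hence $\hat\Psi$ takes at most $2^b$ values on the section. It is constant on a subset $\mathcal{S}\subseteq[-2,2]^{2k}$ of the section with
\begin{equation}\label{eq:vollow}
\mathrm{vol}\,\mathcal{S}\geq2^{-b-1}4^{-d},
\end{equation}
and $\Psi(\mathcal{S})$ has diameter at most $2\varepsilon^{1/4}$.

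Partition $[-2,2]^{2k}$ into at most $e^{CkM}$ cubes of diameter at most $1/(2\Theta^2)$. Consider a cube that contains a point $u^0\in\mathcal{S}$, and let $E$ be the span of the first $k$ right singular vectors of $\partial_u\Psi$ at $u^0$. If $u,u'$ lie in this cube and $u-u'\in E$, Lemma~\ref{lem:volume} gives
\[
|\Psi(u)-\Psi(u')|\geq\Big(\frac1\Theta-\frac{\Theta}{2\Theta^2}\Big)|u-u'|=\frac{|u-u'|}{2\Theta}.
\]
Within the cube, every section of $\mathcal{S}$ parallel to $E$ therefore has diameter at most $4\Theta\varepsilon^{1/4}$, and hence $k$-dimensional volume at most $(4\Theta\varepsilon^{1/4})^k$. The projection of the cube onto $E^\perp$ has volume at most one. Summing over the cubes yields
\[
\mathrm{vol}\,\mathcal{S}\leq e^{CkM}\varepsilon^{k/4}.
\]
Comparison with (\ref{eq:vollow}) gives $b\ln2\geq k\Lambda/4-CkM$. This proves (\ref{eq:claim}) for large $C_3$.

Finally, take $k=\lfloor c_1\min\{\Lambda^{n/(n+1)},(\Lambda/N)^n\}\rfloor$. Then
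\[
(N+k)k^{1/n}\leq\big(c_1^{1/n}+c_1^{1+1/n}\big)\Lambda .
\]
Choose $c_1$ so small that the right-hand side is at most $\Lambda/(2\gamma_0C_3)$. Then choose $c_0$ and $\varepsilon_0$ so small that $k\geq1$. Now $C_3M\leq\Lambda$, and (\ref{eq:claim}) gives $b\geq c_1b_N(\varepsilon)/16$. \done
\end{pf}

\begin{remark}
Suppose that the prior has a fixed number of parameters, each stored with $O(\Lambda)$ bits. A quadratic arrival cost is an example. Then $b=O(\Lambda)$, and for system (\ref{eq:ex}) Theorem~\ref{thm:lower} forces a horizon of order at least $\Lambda$. This holds however the parameters are updated and however the window is processed. In contrast, Definition~\ref{def:est} reaches the same accuracy with a horizon and a prior that are both of size $O(\Lambda^{n/(n+1)})$.
\end{remark}

\section{CONCLUSIONS}
For exponentially detectable Lipschitz systems with additive nondegenerate Gaussian noise, an observer-based candidate solution supports a robustly stable moving horizon estimator whose excess error decays exponentially in $Nr^{1/n}$. For states with bounded second moments, this yields the horizon--memory trade-off (\ref{eq:law}), and the phase-tracking example shows that its order cannot be improved in general.

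The results are asymptotic in the accuracy for a fixed system. The constants depend on the dimension and have not been optimized, and the polynomial bound on the work is proved only for analytic models. The lower bound is a worst-case statement, and particular systems, such as linear ones, can need less memory. Constraints, non-Gaussian noise and the analogous question for the minimizer of the least-squares cost are not covered.

\end{document}
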